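# Exact Adaptive Synchronization of Nonpassifiable Systems under Bounded Noise with a Wide Spectral Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust adaptive observers bring the parameter error to a residual set determined by the channel noise. We remove this set when the noise has no spectrum in a sufficiently wide band around zero and the master system evolves in a known compact set. The required band does not depend on the noise amplitude, and no noise model is used. The observer is finite-dimensional and time-varying, with resets. For analytic systems the parameter estimate converges exponentially whenever the parameter is identifiable from the noiseless output. For Lipschitz systems that are stabilizable by output injection, excitation on average suffices. Under this stabilizability the state estimate converges exponentially in both cases. For general bounded noise, a robust version has an error bounded by a prescribed power $p<1$ of the distance from the noise to gap signals of a given amplitude; $p=1$ is impossible in general. For typical trajectories of the classical Lorenz system and small noise, a known gap of any width and position suffices for parameter convergence.

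## I. Introduction

In communication by chaotic synchronization, the message is a parameter of a master system and the receiver is an adaptive observer. Nikiforov, Fradkov and Andrievsky [1] designed such observers for master systems of any relative degree. Their estimates converge under persistent excitation (PE) if the channel is noiseless. For bounded noise, their main result [1, Theorem 5] gives convergence to a ball whose radius is at least the norm of the unknown parameter.

The noiseless theory has since advanced considerably [2], [3]. For state-affine systems, observability alone now suffices for exponential convergence [4]. With noise, the bounds available under weak excitation still depend on the size of the noise [5], [6]. Exact convergence is obtained in [7] under averaging conditions on the perturbation of a regression equation. In [8] the residual set is made arbitrarily small if the regressor is stationary and PE and enough of its components are uncorrelated with the perturbation. Such conditions are hard to meet in synchronization, where the regressor is itself computed from the noisy signal. High-gain observers [9] and filtering differentiators [10] attenuate high-frequency noise, but their error bounds remain positive. Finite-dimensional internal models cancel finitely many harmonics.

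In this paper we obtain exponential convergence to zero for an infinite-dimensional class of persistent noises, of any amplitude and possibly with continuous spectrum. For analytic systems no excitation beyond noiseless identifiability is needed. Low-pass filtering alone does not achieve this, since it also removes part of the transmitted signal.

Combining a linear filter with a nonlinear reconstruction goes back to Broomhead and Huke [11]. Lalley [12] recovered hyperbolic orbits from small i.i.d. noise. Our proofs borrow the ideas of modulating functions [13], determining modes [14], random projections of finite-dimensional sets [15], ascending chains of analytic ideals [16], and Lepski's stopping rule [17].

Section II states the problem. Section III presents the observer and the convergence theorems. Section IV treats arbitrary bounded noise, and Section V the Lorenz system.

## II. Problem Statement

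We take the most general master system of [1]:
$$\dot x=A(y)x+\varphi_0(y)+b\varphi(y)^T\theta,\qquad y=c^Tx,\qquad y_r=y+\xi. \tag{1}$$
Here $x\in\mathbb R^n$, the constant $\theta\in\mathbb R^m$ is unknown, $|c|=1$, and only $y_r$ is received. The noise $\xi$ is bounded and measurable. Put $N=n+m$ and $X=(x(0),\theta)$, and write $x_X,y_X$ for the corresponding solution and output.

**Assumption 1:** $X$ lies in a known compact set $K$ that is positively invariant for (1) with $\dot\theta=0$.

For example, $K_R=\{X:|\theta|\le R,\ \sup_{t\ge0}|x_X(t)|\le R\}$ is such a set. It contains any given bounded trajectory when $R$ is large.

**Assumption 2:** $A,\varphi_0,\varphi$ are locally Lipschitz.

Let $\lambda\ge1$ be a Lipschitz constant of the right-hand side of (1) on $K$ for the norm $|x|+|\theta|$.

**Assumption 3:** There are a continuous gain $g(y)$ and $c_0,\mu>0$ such that, along each output $y_X$ with $X\in K$, the transition matrix of $G(y)=A(y)-g(y)c^T$ satisfies $|\Psi(t,s)|\le c_0\exp(-\mu(t-s))$ for $t\ge s$.

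Assumptions 2 and 3 are the regularity and stability properties used in the proofs of [1].

*Definition 1:* $X$ is *identifiable* if no solution of (1) with a different parameter has the output $y_X$ on $[0,\infty)$.

*Definition 2:* Let $\dot\Omega=G(y)\Omega+b\varphi(y)^T$, $\Omega(0)=0$, and $\omega=\Omega^Tc$, where $y=y_X$. Then $X$ is *$\kappa$-exciting* if, for some $t_*$,
$$\int_t^{2t}(\omega^Tv)^2ds\ge\kappa^2t|v|^2\qquad(t\ge t_*,\ v\in\mathbb R^m). \tag{2}$$

PE of $\omega$ implies (2) for some $\kappa>0$. For constant $A$ and $g$, PE of $\omega$ follows from the hypotheses of [1]: PE of $\varphi$ and a minimum-phase transfer function [18, Lemma 2.6.7].

*Definition 3:* For an open symmetric set $I\subset\mathbb R$, let $\mathcal N(I)$ consist of the bounded measurable functions on $\mathbb R$ whose distributional Fourier transform vanishes on $I$. Put $\mathcal N_\nu=\mathcal N((-\nu,\nu))$.

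We seek an observer whose errors tend to zero for every $\xi\in\mathcal N_\nu$. Unlike [1], we allow time-varying gains and resets at preassigned instants.

## III. Design of Adaptive Observers: Noise with a Spectral Gap

The design parameters are $\delta\in(0,1/5]$, rates $0<\alpha\le\gamma$, positive integers $q,J$, and a band $B=[\nu_1,\nu_2]\subset[0,\infty)$. For $k=0,1,\dots$ put
$$\ell_k=2^{k/q},\quad \eta_k=\exp(-\ell_k),\quad t_k=\frac{8\ell_k}{\alpha},\quad s_k=\frac{t_k}2,\quad \tau_k=2t_k+\frac{4\ell_k}{\gamma}.$$
The $k$th window is $W_k=[s_k,\tau_k]$. Its length $T_k$ lies in $[3t_k/2,\,2t_k]$, and $\tau_k\le5t_k/2$. With $\Phi$ the standard normal distribution function, define the taper
$$w_k(t)=\Phi\Big(\frac{\alpha(t-t_k)}{\sqrt{8\ell_k}}\Big)\,\Phi\Big(\frac{\gamma(2t_k-t)}{\sqrt{8\ell_k}}\Big). \tag{3}$$

Below, $C$ denotes constants that depend on the plant, $K$ and the design, but not on $k$, $X$ or $\xi$. We often omit the index $k$.

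Let $\psi_k(t)$ be the column of the functions $\cos(\pi j(t-s_k)/T_k)$, over the integers $j$ with $\pi j/T_k\in B$. It has $n_k\le C\ell_k$ entries. Put
$$F_ku=\frac1{T_k}\int_{W_k}w_k\psi_ku\,dt,\qquad \|u\|^2=\frac1{T_k}\int_{W_k}|u|^2dt. \tag{4}$$
Bessel's inequality gives $|F_ku|\le\sup_{W_k}|u|$.

Since $n_k\to\infty$, the observer cannot store $F_ky_r$. It stores $J$ combinations of its entries, given by a $J\times n_k$ matrix $\Pi_k$ with entries in $[-1/\ell_k,1/\ell_k]$. Note that $|\Pi_k|\le C$. The filters are
$$\dot z_k=T_k^{-1}w_k(t)\Pi_k\psi_k(t)\,y_r,\qquad z_k(s_k)=0,\quad t\in W_k. \tag{5}$$
The adaptation algorithm is
$$X_k\in\arg\min_{X'\in K}\big|z_k(\tau_k)-\Pi_kF_ky_{X'}\big|. \tag{6}$$
On $[\tau_k,\tau_{k+1})$, the estimate $\hat\theta$ is the parameter component $\theta_k$ of $X_k$, and $\hat x=x_{X_k}(t)$, $\hat y=c^T\hat x$. Thus the slave system is a copy of the master, started anywhere in $K$ and reset at the instants $\tau_k$.

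At most $\lfloor q\log_25\rfloor+1\le3q$ windows overlap. Reusing the integrators, we obtain an observer of order $3qJ+N$. Its signals are bounded for every bounded noise, because $(\hat x,\hat\theta)\in K$ and the gain in (5) is at most $C/T_k$.

**Lemma 1.**

*i*) On $W_k$ we have $-\gamma w\le\dot w\le\alpha w$. Also $w(s_k)\le\eta$, and $w\ge1/4$ on $[t_k,2t_k]$.

*ii*) If $I\supset\{\nu:\operatorname{dist}(|\nu|,B)<2\gamma\}$ and $\xi\in\mathcal N(I)$, then
$$|F_k\xi|\le C\ell_k^{-1/2}\eta_k\|\xi\|_\infty. \tag{7}$$

*Proof.* Let $U=\sqrt{2\ell}$. On $W_k$ both arguments in (3) are at least $-U$. The ratio $\Phi'/\Phi$ is decreasing, and Mills' inequality bounds it at $-U$ by $U+1/U\le2U$. Together with $\Phi(-u)\le\exp(-u^2/2)$ for $u\ge0$, this gives (*i*) and
$$\int_{\mathbb R\setminus W_k}w\,dt\le(2/\alpha+2/\gamma)\eta.$$

Integration along a horizontal line gives $|\Phi(u+iv)|\le\exp(v^2/2)\Phi(u)$. Hence
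$$|w(t-iv)|\le\exp\big(\gamma^2v^2/(8\ell)\big)\,w(t).$$
Shift the contour of the Fourier integral of $w$ by $v=4\ell\nu/\gamma^2$. Since $\int w\le C\ell$ and $\int|t|w\le C\ell^2$, we obtain
$$|\widehat w(\nu)|+|\widehat w'(\nu)|\le C\ell^2(1+|\nu|)\exp(-2\ell\nu^2/\gamma^2).$$
Fix $\chi\in C_c^\infty(-2\gamma,2\gamma)$ equal to $1$ on $[-\gamma,\gamma]$, and define $u$ by $\widehat u=(1-\chi)\widehat w$. Then
$$\|u\|_{L^1}\le C(\|\widehat u\|_{L^2}+\|\widehat u'\|_{L^2})\le C\ell^2\eta^2\le C\eta.$$
Each entry of $(w-u)\psi_k$ is a Schwartz function with compact spectrum in $I$, so its integral against $\xi$ is zero. Each entry of $F_k\xi$ is therefore at most $C\eta\|\xi\|_\infty/T_k$ in modulus. This gives (7). ∎

The next lemma shows that a fixed number of combinations loses little information.

**Lemma 2.** Let Assumptions 1 and 2 hold, and let
$$\delta J>2N(1+20\lambda/\alpha). \tag{8}$$
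Draw the entries of $\Pi_k$ independently and uniformly from $[-1/\ell_k,1/\ell_k]$. Almost surely there is $C$ such that, for all $k$ and all $X,X'\in K$,
$$|\Pi_kF_k(y_{X'}-y_X)|\le2\eta_k\ \Longrightarrow\ |F_k(y_{X'}-y_X)|\le C\eta_k^{1-\delta}.$$

*Proof.* Choose a net in $K$ of radius $\eta\exp(-\lambda\tau_k)$. As $\tau_k\le20\ell/\alpha$, it can be taken with at most $C\exp(N(1+20\lambda/\alpha)\ell)$ points. By Gronwall's inequality, replacing $X,X'$ by nearest net points changes $r=F_k(y_{X'}-y_X)$ by at most $2\eta$. The premise then gives $|\Pi_kr|\le C_1\eta$ for the net pair, with a nonrandom $C_1$.

Fix a vector $r$ with $|r|>\eta^{1-\delta}$. One of its entries has modulus at least $|r|/\sqrt{n_k}$. Conditioning on the other columns of $\Pi_k$ gives
$$\Pr\{|\Pi_kr|\le C_1\eta\}\le(C\ell^{3/2}\eta^{\delta})^J.$$
By (8), these bounds are summable over all such net pairs and all $k$. By the Borel–Cantelli lemma, the implication holds with $C=3$ for all large $k$. Increasing $C$ covers the remaining $k$. ∎

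We fix one such sequence $\Pi_k$ as part of the design, so everything below is deterministic. Call window $k$ *clean* if $|\Pi_kF_k\xi|\le\eta_k$. In a clean window, both $X$ and $X_k$ have cost at most $\eta_k$ in (6). Hence
$$|F_k(y_{X_k}-y_X)|\le C\eta_k^{1-\delta}. \tag{9}$$
For noise as in Lemma 1, whatever its amplitude, all sufficiently late windows are clean.

**Lemma 3.** Let $B=[0,\nu_2]$ with $\nu_2=2(\gamma+\Lambda)$. If $e\in C^1(W_k)$ and $\|w\dot e\|\le\Lambda\|we\|+a$, then $\|we\|\le3|F_ke|+2a/\nu_2$.

*Proof.* Expand $we$ in the cosine series on $W_k$. The terms with frequencies in $B$ have joint norm at most $\sqrt2|F_ke|$. By Parseval's identity and Lemma 1, the others have norm at most
$$\nu_2^{-1}\|\dot we+w\dot e\|\le\tfrac12\|we\|+a/\nu_2.\qquad ∎$$

To verify the premise of Lemma 3 we need the error model. For $X,X'\in K$ put $y=y_X$, $\varepsilon=x_{X'}-x_X$, $v=\theta'-\theta$ and $e=c^T\varepsilon$. Then
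$$\dot\varepsilon=G(y)\varepsilon+b\varphi(y)^Tv+\Delta,\qquad|\Delta|\le L|e|, \tag{10}$$
with $L$ uniform on $K$. Indeed, with $y'=y_{X'}$,
$$\Delta=g(y)e+[A(y')-A(y)]x_{X'}+\varphi_0(y')-\varphi_0(y)+b[\varphi(y')-\varphi(y)]^T\theta'.$$
This holds for any continuous $g$, including $g=0$.

**Theorem 1.** Let Assumption 1 hold and let $A,\varphi_0,\varphi$ be real-analytic. There are $\nu_*>0$ and an observer (5), (6) of order at most $46(n+m)$, depending only on the plant and $K$, such that for all $X\in K$ and all $\xi\in\mathcal N_{\nu_*}$:

*i*) all signals are bounded and $y-\hat y\to0$ exponentially;

*ii*) if $X$ is identifiable, then $\theta-\hat\theta\to0$ exponentially;

*iii*) if $X$ is identifiable and Assumption 3 holds, then $x-\hat x\to0$ exponentially.

The exponential rates do not depend on $X$ or $\xi$.

*Proof.* Let $p_i(X,X')=e^{(i)}(0)$. These functions are analytic on $\mathbb R^{2N}$, and $p_{i+1}$ is the Lie derivative of $p_i$ along the doubled system. The ring of analytic germs at a point is Noetherian. So near each point some $p_r$ is a combination of $p_0,\dots,p_{r-1}$ with analytic coefficients. Lie differentiation gives the same for every larger $r$ on the same neighborhood.

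By compactness, there is one $r\ge2$ with $|p_r|\le C\sum_{i<r}|p_i|$ on $K\times K$. Put $Y=(e,\dot e,\dots,e^{(r-1)})$. After increasing $\lambda$, invariance of $K$ gives $|\dot Y|\le\lambda|Y|$. Thus
$$|Y(t)|\le\exp(\lambda|t-t'|)\,|Y(t')|\qquad(t,t'\ge0). \tag{11}$$

Consider an interval $[t',t'+h']$ with $h'\le1$. On it, the Taylor polynomial of $e$ of degree $r-1$ has root mean square at least $C^{-1}h'^{\,r-1}|Y(t')|$, by equivalence of norms on polynomials. The remainder is at most $Ch'^{\,r}|Y(t')|$. Hence there is $h\in(0,1/2]$ such that
$$\max_S|Y|^2\le C\int_Se^2dt \tag{12}$$
for every interval $S\subset[0,\infty)$ of length between $h$ and $2h$.

Choose $\alpha=\gamma=32\lambda/\delta$ and $J=\lceil3N/\delta\rceil$, so that (8) holds. Any $q\ge1$ is allowed. For $t_k\ge1$, partition $W_k$ into intervals as in (12). On each of them $w$ varies by a factor of at most $\exp\gamma$. Therefore $\|w\dot e\|\le\Lambda\|we\|$, where $\Lambda$ does not depend on $k$, $X$, $X'$ or $B$. Take $B$ as in Lemma 3 and $\nu_*=\nu_2+2\gamma$.

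Let window $k$ be clean, with $t_k\ge1$, and put $X'=X_k$. By (9) and Lemma 3, $\|we\|\le C\eta^{1-\delta}$. Applying (12) on $[t_k,t_k+h]$ gives $|Y(t_k)|\le C\sqrt\ell\,\eta^{1-\delta}$. For $0\le t\le\tau_{k+1}\le5t_k$ we have $\lambda|t-t_k|\le4\lambda t_k=\delta\ell$. So (11) yields
$$\max_{[0,\tau_{k+1}]}|e|\le C\eta_k^{1-3\delta}. \tag{13}$$
All late windows are clean, and $\ell_k\ge\alpha t/40$ for $t\le\tau_{k+1}$. This proves (*i*).

For (*ii*), let $\varepsilon^0$ solve
$$\dot\varepsilon^0=A(y)\varepsilon^0+b\varphi(y)^Tv,\qquad\varepsilon^0(0)=\varepsilon(0).$$
Consider the linear map $(\varepsilon(0),v)\mapsto c^T\varepsilon^0|_{[0,1]}$ on all of $\mathbb R^N$. On its kernel, $c^T\varepsilon^0$ vanishes on $[0,\infty)$ by analyticity. Then $x_X+\varepsilon^0$ solves (1) with parameter $\theta+v$ and output $y$, so $v=0$ by identifiability. In finite dimension this implies $|v|\le C_X\max_{[0,1]}|c^T\varepsilon^0|$. By (10) with $g=0$, we have $|\varepsilon-\varepsilon^0|\le C\max_{[0,1]}|e|$ on $[0,1]$. After increasing $C_X$,
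$$|v|\le C_X\max_{[0,1]}|e|\qquad\text{for all }X'\in K. \tag{14}$$
Now (*ii*) follows from (13).

Under Assumption 3, (10) gives
$$|\varepsilon(t)|\le C\Big(\exp(-\mu t)+|v|+\max_{[0,t]}|e|\Big),$$
which proves (*iii*). The choice $\delta=1/5$, $q=1$ gives the order $3J+N=46N$. ∎

*Remark.* Identifiability is necessary even for $\xi=0$. Suppose that Assumption 3 holds, that $K=K_R$, and that $X$ satisfies the two inequalities defining $K_R$ strictly. If another solution has the same output and $v\ne0$, then (10) holds with $\Delta=0$, so $\varepsilon$ is bounded. For small $a\ne0$, the solution $x_X+a\varepsilon$ with parameter $\theta+av$ lies in $K$ and has the same output. No observer recovers both parameters.

We next drop analyticity. The required gap then has an explicit bound. Let $\bar\Omega$ bound $|\Omega(t)|$ for all $t\ge0$ and $X\in K$, and put
$$L_1=2c_0L/\mu,\qquad\Lambda_0=L_1+6(1+L_1)(1+\bar\Omega)/\kappa.$$

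**Theorem 2.** Let Assumptions 1–3 hold and let $\kappa>0$. Choose
$$\alpha=\frac\mu2,\quad\gamma=\max\Big(\alpha,\frac{16\lambda}\delta\Big),\quad q\ge\frac{32\lambda}{\alpha\delta},\quad B=[0,\,2\gamma+2\lambda\Lambda_0],$$
take $J$ satisfying (8), and put $\nu_*=4\gamma+2\lambda\Lambda_0$. Then, for the observer (5), (6):

*i*) all signals are bounded;

*ii*) if $X$ is $\kappa$-exciting and $\xi\in\mathcal N_{\nu_*}$, then $|x-\hat x|+|\theta-\hat\theta|\to0$ exponentially, at a rate independent of $X$ and $\xi$.

*Proof.* Part (*i*) was shown after (6). Let $t_k\ge\max(1,t_*)$. By (10), the auxiliary error $\Xi=\varepsilon-\Omega v$ satisfies $\dot\Xi=G\Xi+\Delta$, and $|\Xi(s_k)|\le C$. Lemma 1 gives $w(t)\le w(s)\exp(\mu(t-s)/2)$ for $s\le t$ in $W_k$. Hence
$$w(t)|\Xi(t)|\le C\eta+c_0L\int_{s_k}^t\exp(-\mu(t-s)/2)\,w(s)|e(s)|\,ds.$$
By Young's inequality, $\|w\Xi\|\le L_1\|we\|+C\eta$.

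Next, $\omega^Tv=e-c^T\Xi$. Using (2), $w\ge1/4$ on $[t_k,2t_k]$, and $T_k\le2t_k$, we obtain
$$\kappa|v|/6\le\|w\,\omega^Tv\|\le(1+L_1)\|we\|+C\eta.$$
Consequently
$$E:=\|w\varepsilon\|+|v|\le\Lambda_0\|we\|+C\eta. \tag{15}$$
Since $\|w\dot e\|\le\lambda E$, Lemma 3 applies with $\Lambda=\lambda\Lambda_0$ and $a=C\eta$. For a clean window and $X'=X_k$, it combines with (9) and (15) to give $E\le C\eta^{1-\delta}$.

At some instant in $[2t_k-1,2t_k]$ we have $|\varepsilon|\le4\sqrt{T_k}\,E$. Moreover, $2^{1/q}-1\le1/q$ gives
$$\lambda(\tau_{k+1}-2t_k)\le\frac{16\lambda\ell}{\alpha q}+\frac{8\lambda\ell}\gamma\le\delta\ell.$$
Gronwall's inequality now yields
$$|\varepsilon(t)|+|v|\le C\eta_k^{1-3\delta}\qquad(\tau_k\le t\le\tau_{k+1}). \tag{16}$$
All late windows are clean and $\ell_k\ge\alpha t/40$, so (*ii*) follows. ∎

## IV. Robust Adaptive Observers: Arbitrary Bounded Noise

If some noise enters the band, late windows need not be clean. We therefore stop the adaptation when two successive estimates disagree. The size of the in-band noise need not be known.

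Fix $M>0$ and define
$$D_M(\xi)=\inf\Big\{\sup_{t\ge0}|\xi(t)-\xi_0(t)|:\ \xi_0\in\mathcal N_{\nu_*},\ \|\xi_0\|_\infty\le M\Big\}.$$
Clearly $D_M(\xi)\le\|\xi\|_\infty$. Take $q\ge1/\delta$, and consider two cases.

- **(A)** The setting of Theorem 1, with the design from its proof and $X$ identifiable. Put $d(X,X')=\max_{[0,1]}|y_X-y_{X'}|$.
- **(L)** The setting of Theorem 2, with $X$ $\kappa$-exciting and $t_*$ known. Put $d(X,X')=|\theta-\theta'|$.

By (13) or (16), there are design constants $C_*$ and $k_0$ such that every clean window $k\ge k_0$ satisfies
$$d(X_k,X)\le\rho_k:=C_*\eta_k^{1-3\delta}.$$
Using (7), increase $k_0$ so that $|\Pi_kF_k\xi_0|\le\eta_k/2$ for all $k\ge k_0$ and all $\xi_0$ allowed in the definition of $D_M$.

*Stopping rule:* at the first $k>k_0$ with $d(X_k,X_{k-1})>2\rho_{k-1}$, discard $X_k$ and make no further resets.

**Theorem 3.** In either case, for every $\delta\in(0,1/5]$ and $M>0$, the observer (5), (6) with this rule satisfies the following:

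*i*) for every bounded noise, all signals are bounded and
$$\limsup_{t\to\infty}|\theta-\hat\theta(t)|\le C'\,D_M(\xi)^{1-4\delta}, \tag{17}$$
where $C'$ may depend on $X$ and the design, including $M$, but not on $\xi$;

*ii*) if $\xi\in\mathcal N_{\nu_*}$ and $\|\xi\|_\infty\le M$, the convergence statements of Theorem 1 or Theorem 2, respectively, remain valid.

The gap $\nu_*$ and the order of the observer depend on $\delta$ but not on $M$.

*Proof.* If windows $k-1\ge k_0$ and $k$ are both clean, the triangle inequality shows that the rule does not act at $k$. This proves (*ii*). The rule does not affect boundedness.

Take any $a>D_M(\xi)$. Then $|\Pi_kF_k\xi|\le\eta_k/2+C_1a$ for $k\ge k_0$, where $C_1$ bounds $|\Pi_k|$. If $2C_1a>\eta_{k_0}$, then $|\theta-\hat\theta|\le C'a^{1-4\delta}$ because $K$ is bounded.

Otherwise let $k_1\ge k_0$ be the last index with $2C_1a\le\eta_{k_1}$. Windows $k_0,\dots,k_1$ are clean, so $X_{k_1}$ is retained. Every retained $X_k$ with $k\ge k_1$ satisfies
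$$d(X_k,X)\le\rho_{k_1}+2\sum_{j\ge k_1}\rho_j\le C\rho_{k_1},$$
since $\ell_{j+1}-\ell_j\ge2^{1/q}-1$. From $\eta_{k_1+1}<2C_1a<1$ and $2^{-1/q}\ge1-\delta$ we get $\eta_{k_1}\le(2C_1a)^{1-\delta}$. Thus $d(X_k,X)\le Ca^{1-4\delta}$. In case (A), apply (14). Letting $a\downarrow D_M(\xi)$ proves (17). ∎

Two restrictions in these theorems cannot be removed in general, even by an observer with unlimited memory.

**Proposition 1.**

*i*) No single gap width suffices for all plants and sets $K$ in Theorems 1 and 2.

*ii*) There is a plant in case (A) for which no observer satisfies (17) with exponent $1$ at all identifiable $X$, whatever $\nu_*$ and $M>0$ are.

*Proof.* For (*i*), take $\dot x_1=x_2$, $\dot x_2=-\theta y$, $y=x_1$. Assumption 3 holds, and the trajectories with $y=\cos\sqrt\theta\,t$, $\theta>0$, are identifiable and have PE regressors. Whenever $\theta\ge\nu^2$, the noise $\xi=-y$ belongs to $\mathcal N_\nu$ and makes $y_r\equiv0$.

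For (*ii*), take $\dot y=\theta y$ and $K=[-1,1]\times[-3,-1]$. Every $X=(1,\theta)$ is identifiable. An observer satisfying the bound recovers $\theta$ when $\xi=0$. At $X=(1,-2)$ it therefore has limiting error $h$ under the noise
$$\xi^h(t)=\exp((h-2)t)-\exp(-2t)=ht\exp(-2t)+O(h^2),$$
where $h\downarrow0$ and the remainder is uniform in $t\ge0$.

The restrictions of Schwartz functions in $\mathcal N_{\nu_*}$ are dense in $C_0[0,\infty)$. Indeed, a finite measure on $[0,\infty)$ that annihilates them has a Fourier transform vanishing for $|\nu|>\nu_*$. This transform is holomorphic in a half-plane and continuous up to the boundary, so it is zero. Approximating $t\exp(-2t)$ by such a function and multiplying by $h$ shows that $D_M(\xi^h)=o(h)$. This contradicts $h\le C'D_M(\xi^h)$. ∎

## V. Example: Adaptive Synchronization of the Lorenz Systems

### A. A wide gap and noise of any amplitude

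As in [1], let the master system be
$$\dot x_1=\sigma(x_2-x_1),\quad\dot x_2=\theta x_1-x_2-x_1x_3,\quad\dot x_3=x_1x_2-\beta x_3,\quad y=x_1, \tag{18}$$
with known $\sigma,\beta>0$. Let $1<\theta_-<\theta_+$. For large $R$ the set
$$K=\{\theta_-\le\theta\le\theta_+,\ \ x_1^2+x_2^2+(x_3-\sigma-\theta)^2\le R^2\}$$
is positively invariant. With $b=(0,1,0)^T$, $\varphi(y)=y$, $\varphi_0=0$ and $g=\sigma b$, we have
$$G(y)=\begin{bmatrix}-\sigma&\sigma&0\\-\sigma&-1&-y\\0&y&-\beta\end{bmatrix}.$$
Its symmetric part is $-\operatorname{diag}(\sigma,1,\beta)$. So Assumption 3 holds with $c_0=1$ and $\mu=\min(\sigma,1,\beta)$.

Two solutions with the same output have the same $x_2$, and their third components differ by $a\exp(-\beta t)$ for some $a$. The second equation then gives
$$y(t)\big(\theta'-\theta-a\exp(-\beta t)\big)\equiv0. \tag{19}$$
Hence $\theta'=\theta$ unless $y\equiv0$. Theorem 1 thus gives exponential convergence of the state and parameter estimates for every $\xi\in\mathcal N_{\nu_*}$ and every trajectory in $K$ off the $x_3$-axis.

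### B. An arbitrary gap and small noise

The saddle at the origin allows us to dispense with a wide gap. Call a trajectory *typical* if its time averages converge weakly to a measure whose support contains a nonzero point $x^\circ$ of the unstable manifold of the origin.

For $(\sigma,\beta,\theta)=(10,8/3,28)$, Tucker [19] proved that the Lorenz attractor, which contains this manifold, is the support of an SRB measure. Every trajectory in the basin of that measure is typical.

We add a coarse record to the observer. The mean of $y_r$ over each interval $[ih_0,(i+1)h_0]$ is rounded to the nearest multiple of $h_0$. For $\|\xi\|_\infty\le h_0$ the results lie in a known finite alphabet, and they are stored as successive digits of one real number. The minimum in (6) is restricted to those $X'$ whose output means are within $2h_0$ of all values recorded so far.

**Theorem 4.** For (18) there is $h_0>0$, depending only on $\sigma$, $\beta$ and $K$, with the following property. For every nonempty open symmetric $I$, this observer can be tuned so that $\hat\theta\to\theta$ for every typical trajectory in $K$ and every $\xi\in\mathcal N(I)$ with $\|\xi\|_\infty\le h_0$.

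In particular, small band-limited noise of any known bandwidth causes no limiting parameter error.

*Proof.* Choose $0<\nu_1<\nu_2$ and $\alpha=\gamma$ so that Lemma 1(*ii*) applies. Take $q=1$, $\delta=1/5$ and $J$ satisfying (8). The true $X$ meets the added restriction, so (9) holds for large $k$. The means of $e_k=y_{X_k}-y_X$ over the recorded intervals are at most $4h_0$ in modulus, and $\dot e_k$ is uniformly bounded. Hence $|e_k|\le C_2h_0$ on $[0,\tau_k]$ for large $k$, with $C_2$ depending only on $\sigma,\beta,K$.

By typicality there are $r_k\in[1.2t_k,1.8t_k]$ with $x_X(r_k)\to x^\circ$. Let $\theta'$ be a limit point of $\theta_k$. Along a subsequence, $x_X(r_k+\cdot)$ and $x_{X_k}(r_k+\cdot)$ converge locally uniformly to bounded solutions $x^*$ and $x'$ on $\mathbb R$. Their parameters are $\theta$ and $\theta'$, and $x^*(0)=x^\circ$. The difference $e^*=x_1'-x_1^*$ satisfies $|e^*|\le C_2h_0$.

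We first show that $e^*$ has no spectrum in $(\nu_1,\nu_2)$. Extend $w_ke_k$ from $W_k$ to a $2T_k$-periodic function $u_k$ that is even about $s_k$. If $\widehat H\in C_c^\infty(\nu_1,\nu_2)$, the Fourier series of $u_k$ gives
$$|H*u_k|\le C_H\sqrt{n_k}\,|F_ke_k|\to0.$$
Also $w_k(r_k+\cdot)\to1$, so $u_k(r_k+\cdot)\to e^*$ boundedly and pointwise. Hence $H*e^*=0$, as claimed.

Next, $x^*(t)\to0$ exponentially as $t\to-\infty$. Thus $|x_1'|\le2C_2h_0$ on some half-line $t\le t^*$. Since $x'$ is bounded and $\dot x'=G(x_1')x'+(\sigma+\theta')b\,x_1'$, we obtain
$$|x'(t)|\le2C_2h_0(\sigma+\theta_+)/\mu\qquad(t\le t^*).$$
The origin is hyperbolic for every parameter in the compact interval $[\theta_-,\theta_+]$. For small $h_0$, independent of $I$, the local unstable manifold theorem therefore shows that $x'(t)\to0$ exponentially as $t\to-\infty$. The same holds for $e^*$.

Consequently $\int e^*(t)\exp(-\zeta t)\,dt$ is holomorphic in a strip $0<\operatorname{Re}\zeta<a$ and is $O(1/\operatorname{Re}\zeta)$ near the imaginary axis. Its distributional boundary value there is the Fourier transform of $e^*$, which vanishes on an interval. A holomorphic function of such growth whose boundary value vanishes on an interval is zero [20, Theorem 3.1.15]. So $e^*\equiv0$. The $x_3$-axis meets the unstable manifold only at the origin, so $x_1^*\not\equiv0$. Now (19) gives $\theta'=\theta$. ∎

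## VI. Conclusions

For the master systems of [1] on a known compact set, the residual parameter error can be removed when the noise has a sufficiently wide spectral gap around zero, whatever its amplitude. Noiseless identifiability suffices in the analytic case. Excitation on average and Assumption 3 suffice in the Lipschitz case. For other bounded noises the error obeys (17), with an exponent as close to one as desired.

These are existence results for constant parameters. Step (6) is a nonconvex minimization in dimension $n+m$, the required numerical precision grows with the accuracy sought, and the gap in Theorem 1 is not explicit. An efficient implementation remains open.
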